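\documentclass[preprint,11pt]{elsart}

\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\KK}{{\mathbb{K}}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\fm}{{\mathfrak m}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{The cost of element-wise backward stability \\ for polynomial roots in arbitrary number systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that no number system can represent the roots of polynomials of all degrees in an element-wise backward stable manner with a bounded number of words per root. The encoding is arbitrary, provided each root is stored on its own. For degree $n\ge 4$ and $w\ge 2\log_2n+40$ we give a set of at most $2^w$ coefficients, consisting of zero and signed powers of a very large base, for which $nw/25$ bits per root are needed, even for a relative backward error of $1/2$. Up to a constant factor, this is the cost of storing the whole polynomial in each root. For ordinary floating point coefficients and backward error $\Delta\le 2^{-20}$, we prove the lower bound $(3/2)^{\lfloor\log_2n\rfloor}(\log_2(1/\Delta)-20)$, whose factor $3/2$ is exact for quadratics with real roots. We also show that a semialgebraic format built on floating point words with unbounded exponents needs at least $(n+1)/2$ words per root, while $n+2$ words suffice for real coefficients.
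\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the problem of representing the $n$ roots of a polynomial
$$ P(x):=a_nx^n+\cdots+a_1x+a_0, \qquad a_n\neq 0, $$
in a backward stable way. The strongest of the usual requirements is {\bf Element-wise Backward Stability (EBS)}. It asks that the returned roots $\hat x_i$ satisfy
\begin{center}
$a_n(x-\hat x_0)\cdots(x-\hat x_{n-1})=a_nx^n+\hat a_{n-1}x^{n-1}+\cdots+\hat a_0,$ \\ \medskip
$|\hat a_j-a_j|\le \Delta|a_j|, \quad 0\le j<n,$
\end{center}
where the tolerance $\Delta$ should be of the order of the unit roundoff $u=2^{-p}$. Allowing a perturbation of $a_n$ as well only replaces $\Delta$ by $2\Delta/(1-\Delta)$.

Mastronardi and Van Dooren \cite{MVD} proved that floating point roots cannot meet this requirement, already for a quadratic with two nearly opposite roots. The obstruction lies in the output format, whose grid is too coarse for the sum of the roots. For the quadratic it disappears when each root is returned as an unevaluated sum of two floating point numbers. One may therefore hope that a well chosen number system gives EBS in every degree, for a fixed multiple of the usual storage. We will see that there is no such system.

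A {\bf number system} is here any set $\cF\subset\CC$. It {\em serves} a family $\cP$ of polynomials at tolerance $\Delta$ if each member of $\cP$ has EBS roots that all belong to $\cF$. The {\bf cost} of a finite family is the number of bits per root in the best number system,
$$ B(\cP,\Delta):=\min\{\log_2|\cF| \;:\; \cF \mbox{ serves } \cP \mbox{ at tolerance } \Delta\}. $$
This covers multiple precision, rational, logarithmic and symbolic formats, and formats designed for the family at hand. Computing time is not restricted. The only assumption is that each root can be read without the others. One can always name a root by giving the polynomial and an index, so that
\begin{equation}\label{trivial} B(\cP,\Delta)\le \log_2|\cP|+\log_2n. \end{equation}

Our main result, Theorem \ref{main}, says that this trivial encoding is optimal in the worst case, up to a constant factor. There are sets of at most $2^w$ coefficients for which the polynomials of degree $n$ satisfy
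\begin{center}
$nw/25\;\le\; B(\cP,1/2)\;\le\;(n+1)w+\log_2n,$ \\ \medskip
$n\ge 4, \quad w\ge 2\log_2n+40.$
\end{center}
The nonzero coefficients in this result are signed powers of a very large base, so $w$ measures their information content and not the length of a conventional floating point word.

For conventional words we prove two further bounds. Theorem \ref{float} shows that every number system needs of the order of $n^{0.58}$ words per root or more, for fixed $n$ and large precision. Theorem \ref{words} shows that at least $(n+1)/2$ words are needed if exponents are unbounded and a root is a semialgebraic function of its words. We do not know whether a linear bound holds for conventional words and arbitrary number systems together.

The closest earlier result is the counterexample of \cite{MVD}. Later work has weakened the requirement, using the mixed error of \cite{MVD} or the min-max error of \cite{TV}; these two are compared in \cite{TTV}. Norm-wise stable root finders are analyzed in \cite{AMRVW,EM}. We are not aware of an earlier lower bound for EBS that is independent of the number system. Two of our tools come from other fields. Theorem \ref{main} uses the method of multiplicities for Kakeya sets over finite fields \cite{Dvir,DKSS}; see also \cite{EOT} for curves. Theorem \ref{float} iterates an entropy inequality known from multilevel diversity coding \cite{ABELS,RYH}.

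We begin by reducing the question to one about the discrete Fourier transform. We then treat widely spaced coefficients, floating point coefficients and multiword formats, in that order. The last section compares these costs with the cost of mixed stability.

\section{Preliminary reduction}

Our examples are perturbations of a binomial. We write them, and the polynomials that have the returned roots as exact roots, in the form
\begin{equation}\label{q} q(x)=x^n-\alpha_0-\sum_{j=1}^{n-1}\alpha_jx^j, \qquad n\ge 2. \end{equation}
Let $\omega:=\exp(2\pi\sqrt{-1}/n)$, let $\rho$ be the principal $n$th root of $\alpha_0$, and put
\begin{equation}\label{A} A_0:=\rho, \qquad A_j:=\alpha_j\rho^{j+1-n}/n \quad (1\le j<n). \end{equation}
Up to a rotation and a second order term, the roots of $q$ are the Fourier transform of the numbers $A_j$. The following precise version is proved in Appendix A.

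\begin{lemma}\label{lin}
Let $1/2\le|\alpha_0|\le 4$ and $\eta:=\sum_{j\ge1}|\alpha_j|\le 1/8$. Then the roots of \eqref{q} have the form $x_i=\rho\,\omega^i(1+\sigma_i)^{1/n}$, $0\le i<n$, with $|\sigma_i|\le 1/2$, and
$$ \Bigl|\,\omega^{-i}x_i-\sum_{j=0}^{n-1}A_j\omega^{ij}\Bigr|\le 30\,\eta^2. $$
\end{lemma}

In the next two sections the returned roots are always numbered as in this lemma.

\section{Widely spaced coefficients}

Fix integers $1\le L<n$, $K\ge2$ and $D\ge1$, and put $E:=K^D$. For a base $\beta>1$, let $\cP_\beta$ be the family of the $E^L$ polynomials
\begin{equation}\label{family}
P_y(x):=x^n-1-\sum_{j=1}^L\beta^{-(L+j)E-y_j}\,x^j, \qquad y\in\{0,\ldots,E-1\}^L.
\end{equation}
Each coefficient thus has its own block of $E$ possible exponents.

Suppose that $\cF$ serves $\cP_\beta$ at tolerance $1/2$, with $\beta$ large. Choose roots $\hat x_{y,i}\in\cF$ for each $P_y$, and discard the unused elements of $\cF$. We want a lower bound for $N:=|\cF|$. We will map $\cF$ into a space of high dimension, in such a way that the $n$ roots of each polynomial lie on a curve of low degree. The value of that curve at zero will reveal $y$.

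\subsection{Separating the scales}

On the space of all functions $\psi:\cF\to\CC$ we consider the linear forms
$$ \lambda_{y,l}(\psi):=\frac1n\sum_{i=0}^{n-1}\omega^{-il}\,\psi(\hat x_{y,i}), \qquad 0\le l<n. $$
Fourier inversion gives
\begin{equation}\label{inv} \psi(\hat x_{y,i})=\sum_{l=0}^{n-1}\lambda_{y,l}(\psi)\,\omega^{il}. \end{equation}
The functions in the next lemma play the role of the digits of a root in base $\beta$, but they are free of carries.

\begin{lemma}\label{digits}
There is a number $\beta_0=\beta_0(n,L,E)$ such that, for $\beta\ge\beta_0$, there are functions $\psi_{j,t}:\cF\to\CC$, $1\le j\le L$, $0\le t<E$, which satisfy for every $y$
\begin{center}
$\lambda_{y,l}(\psi_{j,t})=0 \;$ if $\; l>j,$ \\ \medskip
$\lambda_{y,j}(\psi_{j,t})=0 \;$ if $\; t<y_j, \qquad \lambda_{y,j}(\psi_{j,t})\neq0 \;$ if $\; t=y_j.$
\end{center}
\end{lemma}
{\bf Proof}.
Apply Lemma \ref{lin} to the polynomial with roots $\hat x_{y,i}$. We have $|\alpha_0-1|\le1/2$, so the argument of $\hat x_{y,i}$ is within $\pi/(3n)$ of $2\pi i/n$. An element of $\cF$ therefore determines its index $i$, and $X(\hat x_{y,i}):=\omega^{-i}\hat x_{y,i}$ is a well defined function on $\cF$.

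Give $\lambda_{y,l}$ the {\em order} $(L+l)E+y_l$ if $1\le l\le L$, and the order $(2L+2)E$ if $l>L$. Lemma \ref{lin} yields $|\lambda_{y,l}(X)-A_l|\le30\eta^2$, where $\eta\le 2L\beta^{-(L+1)E}$ and $A_l=0$ for $l>L$. Hence there is a constant $C=C(n)$ such that, for large $\beta$, a form of order $e$ satisfies
\begin{equation}\label{sizes}
|\lambda_{y,l}(X)|\le C\beta^{-e}, \qquad \mbox{and} \qquad |\lambda_{y,l}(X)|\ge\beta^{-e}/C \quad \mbox{if } l\le L.
\end{equation}

The matrix of these forms depends only on which of the roots $\hat x_{y,i}$ coincide. For given $n$, $L$ and $E$ there are finitely many such patterns. So there is a constant $C'$, independent of $\beta$ and $\cF$, with the following property. If one form is a linear combination of certain others, then the coefficients can be chosen with moduli summing to at most $C'$.

Take $\beta>C^2C'$. By \eqref{sizes}, no form with $1\le l\le L$ is then a combination of forms of higher order. For $e=(L+j)E+t$, let $V_e$ be the common kernel of all forms of order greater than $e$. No form of order $e$ vanishes on all of $V_e$. A complex vector space is not a finite union of proper subspaces, so some $\psi_{j,t}\in V_e$ lies outside the kernels of all forms of order $e$. This function has the three required properties.
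\hfill \qed

\subsection{Constructing the curves}

Let $v_0,\ldots,v_{E-1}$ be the points of the grid $\{0,\ldots,K-1\}^D$. For a small parameter $\tau>0$, define maps $\Psi_j:\cF\to\CC^{D+1}$ by
$$ \Psi_j:=\kappa\cdot(1,0,\ldots,0)+\sum_{t=0}^{E-1}\tau^t\,\psi_{j,t}\cdot(1,v_t), \qquad 1\le j\le L. $$
The constant $\kappa$ is chosen after $\tau$, so that the first coordinate of each $\Psi_j$ has no zero on $\cF$. Constant functions are annihilated by $\lambda_{y,l}$ for $l\ge1$. Applying the forms coordinate by coordinate, we put
$$ \Gamma_{y,j}(z):=\sum_{l=0}^{j}\lambda_{y,l}(\Psi_j)\,z^{j-l}. $$
This is a polynomial curve of degree at most $j$. By \eqref{inv} and the first property in Lemma \ref{digits},
\begin{equation}\label{through} \Gamma_{y,j}(\omega^{-i})=\omega^{-ij}\,\Psi_j(\hat x_{y,i}), \qquad 0\le i<n. \end{equation}
By the other two properties, for small $\tau$,
\begin{equation}\label{atzero}
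\Gamma_{y,j}(0)=\sum_{t\ge y_j}\tau^t\lambda_{y,j}(\psi_{j,t})\,(1,v_t)=c_{y,j}\,\bigl(1,\;v_{y_j}+\cO(\tau)\bigr), \qquad c_{y,j}\neq0.
\end{equation}
We collect the $L$ blocks in $\Psi:=(\Psi_1,\ldots,\Psi_L)$ and $\Gamma_y:=(\Gamma_{y,1},\ldots,\Gamma_{y,L})$.

\subsection{Counting the roots}

A polynomial has multiplicity at least $M$ at a point if all its partial derivatives of order less than $M$ vanish there. We use the following form of the Schwartz--Zippel lemma, proved in \cite{DKSS}. {\em If $S\subset\CC$ is finite, the multiplicities of a nonzero polynomial of total degree $g$ in $k$ variables, summed over the points of $S^k$, are at most $g|S|^{k-1}$.}

Fix an integer $d\ge1$. Let $W$ be the space of polynomials in $L$ blocks of $D+1$ variables that are homogeneous of degree $d$ in each block. Its dimension is $\binom{d+D}{D}^L$. The multiplicity of $Q\in W$ at a point does not change when the blocks are multiplied by nonzero scalars. If the first coordinate of each block is nonzero, it equals the multiplicity of the dehomogenized polynomial, which has $LD$ variables and total degree at most $Ld$. Put
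$$ \mu:=\Bigl\lfloor \frac{Ld}{K}\Bigr\rfloor+1, \qquad M:=\mu+\Bigl\lceil \frac{dL(L+1)}{2n}\Bigr\rceil. $$

{\bf The points $\Gamma_y(0)$}\\
As $y$ varies, $(v_{y_1},\ldots,v_{y_L})$ runs through the whole grid $\{0,\ldots,K-1\}^{LD}$. Since $\mu>Ld/K$, the Schwartz--Zippel lemma shows that no nonzero $Q\in W$ has multiplicity at least $\mu$ at all these grid points. This says that a certain matrix has full column rank, so it remains true when the points are moved slightly. By \eqref{atzero} we can fix $\tau$ so small that no nonzero $Q\in W$ has multiplicity at least $\mu$ at all the points $\Gamma_y(0)$.

\medskip

{\bf The points $\Psi(\cF)$}\\
Suppose that $Q\in W$ has multiplicity at least $M$ at every point of $\Psi(\cF)$. By \eqref{through}, the same holds at every point $\Gamma_y(\omega^{-i})$. Let $R$ be a partial derivative of $Q$ of order less than $\mu$. The univariate polynomial $R(\Gamma_y(z))$ has a zero of multiplicity at least $M-\mu+1$ at each $n$th root of unity. Its degree is at most
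$$ \sum_{j=1}^L jd=\frac{dL(L+1)}{2}<n(M-\mu+1). $$
It therefore vanishes identically, and in particular at $z=0$. Thus $Q$ has multiplicity at least $\mu$ at every $\Gamma_y(0)$, and so $Q=0$.

\medskip

{\bf Comparing dimensions}\\
Multiplicity $M$ at one point of $\Psi(\cF)$ amounts to $\binom{M+LD-1}{LD}$ linear conditions on $W$. Together these conditions force $Q=0$, and hence
$$ N\binom{M+LD-1}{LD}\ge\binom{d+D}{D}^L. $$
This holds for every $d$. As $d\to\infty$, the ratio $M/(Ld)$ tends to $\theta:=1/K+(L+1)/(2n)$, and we obtain
$$ N\ge\frac{(LD)!}{(D!)^L\,L^{LD}}\;\theta^{-LD}\ge(3\sqrt D)^{-L}\,\theta^{-LD}. $$
The last step uses $(k/\mathrm{e})^k\le k!\le3\sqrt k\,(k/\mathrm{e})^k$. This proves our main result.

\begin{theorem}\label{main}
Let $1\le L<n$, $K\ge2$, $D\ge1$ and $E=K^D$. For every $\beta\ge\beta_0(n,L,E)$, a number system $\cF$ that serves the family \eqref{family} at tolerance $1/2$ satisfies
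$$ |\cF|\;\ge\;(3\sqrt D)^{-L}\left(\frac1K+\frac{L+1}{2n}\right)^{-LD}. $$
\end{theorem}

Two choices of the parameters show how close this is to the trivial bound \eqref{trivial}.

\begin{corollary}\label{cor}
(i) Let $n\ge4$ and $w\ge2\log_2n+40$. There is a set $\cA$ of at most $2^w$ numbers, each zero or a signed power of two, such that the family $\cP$ of all polynomials of degree $n$ with coefficients in $\cA$ satisfies
$$ nw/25\le B(\cP,\Delta)\le(n+1)w+\log_2n \qquad \mbox{for all } 0\le\Delta\le1/2. $$
The constant $1/25$ can be replaced by $1/4-o(1)$ when $n$ and $w/\log n$ tend to infinity.

(ii) Let $K=2$, $L/n\to0$, $D\to\infty$ and $\beta\ge\beta_0$. Then $B(\cP_\beta,1/2)\ge(1-o(1))\log_2|\cP_\beta|$.
\end{corollary}
{\bf Proof}.
For (i), let $\beta\ge\beta_0$ be a power of two, and take $K=4$, $L=\lfloor n/2\rfloor-1$ and $D=\lfloor(w-\log_2n)/2\rfloor$. The family \eqref{family} uses $L4^D+3\le n4^D\le2^w$ different coefficients. Since $\theta\le1/2$, Theorem \ref{main} gives
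$$ B(\cP,\Delta)\ge L\bigl(D-\log_2(3\sqrt D)\bigr). $$
This implies the asymptotic claim. For the explicit one, note that $L\ge n/5$ and $D\ge w/4+9\ge20$, so that $\log_2(3\sqrt D)\le D/5$. The upper bound is \eqref{trivial}.

For (ii), we have $\log_2|\cP_\beta|=LD$ and $\theta\to1/2$.
\hfill \qed

In case (ii), a single root thus needs asymptotically as many bits as the entire input.

\medskip

{\bf The size of the base}\\
The constant $C'$ in Lemma \ref{digits} can be bounded by Cramer's rule. The minors of the matrix of the forms $n\lambda_{y,l}$ are algebraic integers of degree less than $n$, and all their conjugates have modulus at most $n^{N/2}$. This gives $C'\le Nn^{Nn/2}$ with $N\le nE^L$, and hence $\log\beta_0=\cO(n^2E^L\log n)$. Written in binary, the exponent of one coefficient is then at least as long as the whole vector $y$. For this reason Theorem \ref{main} does not give a bound in terms of conventional words, and we turn to these now.

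\section{Floating point coefficients}

In this section the exponents are fixed and moderate, and the information is carried by the significands. We first assume that $n=2^m\ge2$.

\subsection{Choosing the polynomials}

Let $0<\Delta\le2^{-20}$ and put
$$ t:=\lfloor\log_2(1/\Delta)\rfloor-4, \qquad \gamma:=2^{-t-4}, \qquad \delta_l:=\gamma^{2n+l}, $$
so that $\Delta\le\gamma\le2^{-20}$. For $0\le j<n$, let $j^*$ be the integer obtained by reversing the $m$ binary digits of $j$. We consider
\begin{equation}\label{fam2} P(x)=x^n-s_0-n\sum_{j=1}^{n-1}s_j\,\delta_{j^*}\,x^j, \end{equation}
where the $s_j$ are independent and uniformly distributed among the $2^t$ multiples of $2^{-t}$ in $[1,2)$. For $n=2$ this is a quadratic with nearly opposite roots, as in \cite{MVD}. The bit reversal repeats that situation at each stage of the fast Fourier transform.

Let a finite $\cF$ serve these polynomials at tolerance $\Delta$, and choose roots $\hat x_i\in\cF$ for each of them. The numbers $A_j$ of \eqref{A}, formed from the polynomial with roots $\hat x_i$, are then random variables. They satisfy
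\begin{equation}\label{Abound} |A_j|\le2.01\,\delta_{j^*} \quad (j\ge1), \qquad \eta\le2.1\,n\delta_1, \qquad 30\eta^2\le\delta_n/2. \end{equation}

For $0\le k\le m$ and $0\le r<2^k$ define the partial transforms
$$ Y^k_{r,i}:=\sum_{j\equiv r \bmod 2^k}A_j\,\omega^{i(j-r)}, $$
which depend only on $i$ modulo $2^{m-k}$. In this sum $j^*$ runs from $r^*$ to $r^*+2^{m-k}-1$. Divide $\CC$ into half-open squares of side $\delta_{r^*+2^{m-k}}$, and let $Z^k_{r,i}$ be the square containing $Y^k_{r,i}$. For a set $R\subseteq\{0,\ldots,2^k-1\}$ that contains $0$, let $h_k(R)$ be the average over $i$ of the Shannon entropy $H\bigl((Z^k_{r,i})_{r\in R}\bigr)$, measured in bits.

\subsection{Counting the bits}

{\bf The stage $k=0$}\\
By Lemma \ref{lin} and \eqref{Abound}, the root $\hat x_i$ leaves at most four possibilities for $Z^0_{0,i}$. Therefore
\begin{equation}\label{top} h_0(\{0\})\le\log_2|\cF|+2. \end{equation}

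{\bf The stage $k=m$}\\
Here $Y^m_{r,i}=A_r$. The number $s_0$ is within $2\Delta$ of $A_0^n$. For $r\ge1$, the number $s_r$ is within $2\Delta$ of $A_rA_0^{n-1-r}/\delta_{r^*}$. These expressions change by less than $4\gamma$ between two inputs for which $A_0$ and $A_r$ stay in the same squares. The two values of $s_r$ then differ by at most $8\gamma<2^{-t}$, so they are equal. Since $0\in R$, the squares determine all $s_r$ with $r\in R$, and
\begin{equation}\label{bottom} h_m(R)\ge t|R|. \end{equation}

{\bf From one stage to the next}\\
Let $k<m$, $0\le i<2^{m-k-1}$ and $i':=i+2^{m-k-1}$. With $\zeta:=\omega^{i2^k}$ we have
$$ Y^k_{r,i}=Y^{k+1}_{r,i}+\zeta\,Y^{k+1}_{r+2^k,i}, \qquad Y^k_{r,i'}=Y^{k+1}_{r,i}-\zeta\,Y^{k+1}_{r+2^k,i}. $$
Consider the four random vectors
$$ U:=(Z^k_{r,i}), \quad V:=(Z^k_{r,i'}), \quad S:=(Z^{k+1}_{r,i}), \quad T:=(Z^{k+1}_{r+2^k,i}), \qquad r\in R. $$
For a given $r$, the squares in $U$, $V$ and $T$ have the same side $\delta$. The square in $S$ has side $\delta':=\delta_{(r+2^k)^*}\ge\delta/\gamma$.

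By \eqref{Abound} we have $|Y^{k+1}_{r+2^k,i}|\le2.1\,\delta'$. Hence either of $U$ and $V$ alone confines the real and imaginary parts of $Y^{k+1}_{r,i}$ to intervals of length $5\delta'$. This leaves at most $36$ possibilities for each entry of $S$. Together, $U$ and $V$ confine $Y^{k+1}_{r+2^k,i}$ to a disc of radius $\delta/\sqrt2$. This leaves at most $9$ possibilities for each entry of $T$.

Submodularity of the entropy now gives
\begin{align*}
H(U)+H(V)&\ge H(U,S)+H(V,S)-2|R|\log_236\\
&\ge H(S)+H(U,V,S)-2|R|\log_236\\
&\ge H(S)+H(S,T)-14|R|,
\end{align*}
since $36^2\cdot9<2^{14}$. Averaging over $i$, we find
$$ 2h_k(R)\ge h_{k+1}(R)+h_{k+1}\bigl(R\cup(R+2^k)\bigr)-14|R|. $$
Starting from \eqref{bottom}, downward induction on $k$ yields
$$ h_k(R)\ge|R|\bigl((3/2)^{m-k}(t-14)+14\bigr). $$
With \eqref{top} we conclude that $\log_2|\cF|\ge(3/2)^m(t-14)$.

If $n$ is not a power of two, we take $m=\lfloor\log_2n\rfloor$ and multiply the polynomials \eqref{fam2} of degree $2^m$ by $x^{n-2^m}$. EBS preserves zero coefficients, so it preserves this factor. We arrive at the following theorem.

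\begin{theorem}\label{float}
Let $n\ge2$ and $0<\Delta\le2^{-20}$. Let $\cP$ be the family of real polynomials of degree $n$ whose nonzero coefficients are binary floating point numbers with at most $\log_2(1/\Delta)$ significant bits and with moduli between $\Delta^{3n}$ and $2$. Then
$$ B(\cP,\Delta)\ge(3/2)^{\lfloor\log_2n\rfloor}\bigl(\log_2(1/\Delta)-20\bigr). $$
\end{theorem}

Take $\Delta=C_nu$ with any constant $C_n\ge1$. A coefficient then fits in a word of $p+\cO(\log(np))$ bits. For fixed $n$ and large $p$, every number system therefore needs more than $\frac23n^{0.58}$ such words per root.

\subsection{The quadratic case}

For $n=2$ the polynomials \eqref{fam2} have real roots, and the bound is $3p/2-\cO(1)$ bits when $\Delta=\cO(u)$. It is attained, up to the bits needed for two exponents, by a shortened form of the double-word numbers of \cite{Dekker}.

\begin{lemma}
Let $p\ge2$. In the absence of overflow and underflow, every quadratic with real roots has EBS roots with $\Delta=5u$, each of which is the sum of a $p$-bit and a $\lceil p/2\rceil$-bit floating point number.
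\end{lemma}
{\bf Proof}.
Let the roots satisfy $|x_0|\ge|x_1|$, and put $s:=x_0+x_1$. If $x_0x_1\ge0$ or $|x_1|\le|x_0|/2$, round both roots to $p$ bits. The relative error is at most $3u$ in both the sum and the product.

Otherwise $|s|<|x_0|/2$ and $sx_0\ge0$. Split the significand of $fl(s)$ into two halves, so that $fl(s)=s'+s''$, and set
$$ v:=fl(x_0-s'), \qquad \hat x_0:=v+s', \qquad \hat x_1:=-v+s''. $$
The sum is exactly $fl(s)$. Moreover $|\hat x_0-x_0|\le u|x_0|$ and $|\hat x_1-x_1|\le u|s|+u|x_0|\le3u|x_1|$. The product thus has relative error at most $4u+3u^2\le5u$.
\hfill \qed

\section{Multiword formats}

Many extended formats store $k$ floating point words $w_1,\ldots,w_k$ and let them denote $\varphi(w_1,\ldots,w_k)$. We speak of a {\bf semialgebraic format} if $\varphi:\RR^k\to\CC$ is a fixed semialgebraic map, and the words are binary $p$-bit numbers with unbounded exponents. Examples are unevaluated sums, quotients, nested radicals of bounded size, and roots of polynomials of bounded degree. Such a number system is infinite, so counting does not apply, but one can count orders of magnitude instead.

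\begin{theorem}\label{words}
Suppose that a semialgebraic format with $k$ words, of any finite precision, serves at tolerance $1/2$ all polynomials $x^n-\sum_{j=0}^{n-1}2^{-e_j}x^j$ with positive integers $e_j$. Then $k\ge(n+1)/2$.
\end{theorem}
{\bf Proof}.
We work in an ultrapower ${}^*\CC$ of $\CC$, take an infinite positive integer $\nu$, and put $e_j:=\nu^{j+1}$. By transfer there is a polynomial \eqref{q} with $|\alpha_j-2^{-e_j}|\le2^{-e_j}/2$ whose roots have the form
$$ \hat x_i=\varphi(m_{i1}2^{b_{i1}},\ldots,m_{ik}2^{b_{ik}}). $$
Here the $m_{il}$ are standard integers, because the precision is finite. The roots are bounded. Let $G_i$ be the additive group generated by $b_{i1},\ldots,b_{ik}$. Since $\varphi$ is semialgebraic, $\hat x_i$ is algebraic over the field $\CC(2^{G_i})$.

Fix $j$. Call an integer $b$ {\em small} if $b/e_j$ is infinitesimal, {\em large} if $b/e_j$ is infinite, and {\em critical} otherwise. The numbers of modulus at most $2^{Ce_j}$ for some standard $C$ form a valuation ring. Let $\fm$ be its maximal ideal.

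Let $\KK$ be the algebraic closure in ${}^*\CC$ of the field generated over $\CC$ by all $2^b$ with $b$ small. Every nonzero element of $\KK$ has modulus $2^{o(e_j)}$. To see this for a finite sum $\sum c_b2^b$, merge the terms whose exponents differ by a standard integer, after which one term dominates. The property passes to quotients, and then to algebraic elements by Cauchy's bound for roots. Thus $\KK$ embeds in the residue field. Since $|\alpha_j|$ is comparable to $2^{-e_j}$, we also have
\begin{equation}\label{notin} \alpha_j\notin\KK+\fm. \end{equation}

Suppose that $G_i$ has no critical element. In an element of $\CC[2^{G_i}]$, group the terms whose exponents have small differences. Exponents in different groups have large differences. Hence every nonzero element of $\CC(2^{G_i})$ lies in $c\,2^b(1+\fm)$ for some nonzero $c\in\KK$ and some $b\in G_i$. The residue field of $\CC(2^{G_i})$ is therefore contained in $\KK$. An algebraic extension has an algebraic residue extension, and $\KK$ is algebraically closed. It follows that $\hat x_i\in\KK+\fm$.

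Now suppose that this happens for $j+1$ of the roots. The divided difference of $q$ at these roots is zero, which means that
$$ \alpha_j=g_{n-j}-\sum_{l>j}\alpha_l\,g_{l-j}. $$
Here $g_r$ is the complete symmetric polynomial of degree $r$ in these roots, and so it lies in $\KK+\fm$. Since $\alpha_l\in\fm$ for $l>j$, this contradicts \eqref{notin}.

For each $j$, at least $n-j$ of the groups $G_i$ therefore contain an element of the order of $\nu^{j+1}$. Elements of different orders are linearly independent over the rationals, and each $G_i$ has rank at most $k$. Hence $nk\ge\sum_{j=0}^{n-1}(n-j)=n(n+1)/2$.
\hfill \qed

For $n=2$ this excludes every semialgebraic format with one word. For large $n$ the bound is sharp up to a factor of about two. Indeed, $n+2$ words can hold all the real floating point coefficients of a polynomial and a label for one of its roots.

\section{Comparing with mixed stability}

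{\bf Element-wise Mixed Stability (EMS)}, as defined in \cite{MVD}, allows in addition a relative error $\Delta$ in each root. Its storage cost is easy to bound. Let the coefficients belong to any set of $2^w$ numbers. Let $x\neq0$ be a root, and let $a_jx^j$ be a term of largest modulus in $P(x)$. Since the terms sum to zero, some $i\neq j$ satisfies
$$ 3^{-|i-j|}|a_jx^j|\le|a_ix^i|\le|a_jx^j|. $$
Thus $|x|$ is within a factor $3$ of $|a_j/a_i|^{1/(i-j)}$, a quantity with at most $n4^w$ possible values. Each of the corresponding annuli is covered to relative accuracy $\Delta$ by $\cO(\Delta^{-2})$ points. Rounding the exact roots to these points gives EMS with
$$ 2w+2\log_2(1/\Delta)+\log_2n+\cO(1) $$
bits per root. By Corollary \ref{cor}, EBS can require $nw/25$ bits for the same polynomials. At a fixed tolerance and for $w\ge2\log_2n+40$, the worst-case costs of the two notions therefore differ by a factor proportional to the degree.

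For conventional floating point coefficients and arbitrary number systems, our bounds leave the exponent of $n$ between $\log_2(3/2)$ and $1$. The obstacle to using the method of Section 3 is that Lemma \ref{digits} needs a large base to remove the carries. A similar obstacle separates the Kakeya problem over finite fields from its arithmetic version \cite{GR}.

\section*{Appendix A}

{\bf Proof of Lemma \ref{lin}}\\
Substitute $x=\rho\,\omega^i(1+\sigma)^{1/n}$ with $|\sigma|\le1/2$, using the principal branch. The equation $q(x)=0$ becomes
$$ \sigma=f(\sigma):=\sum_{j=1}^{n-1}\alpha_j\rho^{j-n}\omega^{ij}(1+\sigma)^{j/n}. $$
Since $|\rho^{j-n}|\le2$, we have $|f|\le3\eta$ and $|f'|\le4\eta\le1/2$ on this disc. So $f$ has a fixed point $\sigma_i$, with
$$ |\sigma_i|\le3\eta, \qquad |\sigma_i-f(0)|\le12\eta^2. $$
The argument of $(1+\sigma_i)^{1/n}$ is at most $\pi/(6n)$ in modulus. The $n$ roots found in this way are therefore distinct.

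Taylor's formula gives $|(1+\sigma_i)^{1/n}-1-\sigma_i/n|\le2|\sigma_i|^2/n\le18\eta^2/n$. Hence
$$ \bigl|\,\omega^{-i}x_i-\rho\,(1+f(0)/n)\bigr|\le30\,|\rho|\,\eta^2/n\le30\,\eta^2. $$
Finally, $\rho\,(1+f(0)/n)=\sum_jA_j\omega^{ij}$ by \eqref{A}.
\hfill \qed

\end{document}
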